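\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}

\title{\Large\bfseries Shrinkage estimation of a complex normal mean matrix without circularity%
\thanks{{\it Mathematics Subject Classification.} Primary: 62H12, Secondary: 62C20.
{\it Key words and phrases.} minimaxity, pseudo-covariance, partial transpose, Efron--Morris estimator}}
\author{Claude}
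\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Shrinkage estimators of an $m\times p$ complex normal mean matrix are studied when the errors have the usual Kronecker covariance but an arbitrary pseudo-covariance. The price of noncircularity is shown to be the norm $\rho$ of the partial transpose of the standardized pseudo-covariance matrix. With a known covariance, a singular value shrinkage rule of Baranchik type is minimax if and only if its shrinkage function is at most $2(|m-p|-\rho)$. With a known or an unknown covariance, the complex Efron--Morris estimator is minimax if and only if $|m-p|\ge2\rho$. It is therefore minimax for all pseudo-covariances exactly when one dimension is at least three times the other. In contrast, if each shrinkage coefficient may depend on several eigenvalues, the classical sufficient conditions for minimaxity fail under every nonzero pseudo-covariance.
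\end{abstract}

\section{Introduction}

The complex normal distribution of Goodman~\cite{Goodman} is circular: the law of the error does not change when the error is multiplied by a phase. A general complex normal error has a second parameter besides its covariance, namely its pseudo-covariance; see Picinbono~\cite{Picinbono}. Errors with a nonzero pseudo-covariance, called noncircular or improper, are common in signal processing, as the survey of Adal\i{} {\it et al.}~\cite{Adali} explains.

Konno~\cite{Konno2013} constructed minimax shrinkage estimators of a mean matrix under circular errors, and remarked that his risk formulae differ from the real ones in only a few coefficients. Now a real error is itself a complex error, with a pseudo-covariance of the largest possible norm. The two sets of formulae thus belong to two members of one family of models. We ask for which members of this family the complex estimators remain minimax.

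We observe independent matrices
\begin{equation}\label{model}
 \bZ=\Xi+K^{1/2}\bE\,\Sigma^{1/2}:\ m\times p,
 \qquad \bS\sim\CC W_p(\Sigma,n),
\end{equation}
where $m\ne p$, $n>p$, the matrices $K$ and $\Sigma$ are Hermitian positive definite, and $K$ is known. The real and imaginary parts of $\bE=(e_{ij})$ have a nonsingular joint normal distribution with mean zero, and
\[
 \EE[e_{ij}\bar e_{kl}]=\delta_{ik}\delta_{jl},\qquad
 \EE[e_{ij}e_{kl}]=c_{ij,kl}.
\]
The $mp\times mp$ matrix $\bC=(c_{ij,kl})$ is otherwise arbitrary, and none of our estimators uses it. The model of \cite{Konno2013} is the case $\bC=0$. The risk is
\[
 \cR=\EE\Tr\{\Sigma^{-1}(\widehat\Xi-\Xi)^*K^{-1}(\widehat\Xi-\Xi)\}.
\]
For each $(\Sigma,\bC)$ this is a normal location problem, in which $\bZ$ is minimax with risk $mp$. So an estimator is minimax under $\bC$ precisely when $\cR\le mp$ for all values of the remaining unknown parameters.

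Let $\bC^\tau$ be the partial transpose of $\bC$, whose $(ij,kl)$ entry is $c_{il,kj}$, and put
\[
 \kappa=\|\bC\|_{\rm op}<1,\qquad \rho=\|\bC^\tau\|_{\rm op}.
\]
The answer to our question has three parts.

First, let $\Sigma$ be known, and replace each singular value $\sigma$ of the standardized data by $\sigma-\gamma(\sigma^2)/\sigma$, where $\gamma\ge0$ is bounded, nondecreasing and not identically zero. This rule is minimax if and only if
\[
 \sup\gamma\le 2(|m-p|-\rho)
\]
(Proposition~\ref{known}). The familiar complex and real bounds correspond to $\rho=0$ and $\rho=1$. The real case is far from the worst one, since $\rho$ can approach $\min(m,p)$.

Second, let $\Sigma$ be unknown. Replacing $|m-p|$ by $|m-p|-\rho$ in the bound of \cite{Konno2013} again gives the exact range for estimators of Efron--Morris type. For positive-part and ridge rules the same bound is necessary, and it is sufficient once $\rho$ is increased by at most $\kappa\min(m,p)/(n-p)$ (Proposition~\ref{unknown}).

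Third, Propositions~1 and~4 of \cite{Konno2013} allow each shrinkage coefficient to depend on all the eigenvalues. In that generality they have no robustness. If $\min(m,p)\ge2$, they fail for every $\bC\neq0$, however much the upper bound on the coefficients is reduced (Proposition~\ref{char}).

The real versions of our estimators go back to Baranchik~\cite{Baranchik}, Stein~\cite{Stein1973}, Efron and Morris~\cite{EM}, Zheng~\cite{Zheng}, Bilodeau and Kariya~\cite{BK} and Konno~\cite{Konno1991}. For $p=1$, the number $m-1-\rho$ is the trace of the real error covariance minus twice its largest eigenvalue. The role of this quantity in vector shrinkage is known from Bock~\cite{Bock} and Brown~\cite{Brown}, and we claim nothing new for that case. For matrices, Cand\`es {\it et al.}~\cite{CST} gave unbiased risk estimates for spectral rules under real and under circular white noise. Matsuda and Komaki~\cite{MK} adapted singular value shrinkage priors to a general known covariance, and Matsuda and Strawderman~\cite{MS} proved that the real Efron--Morris estimator improves on the data under matrix quadratic loss. In these works the procedure is matched to the error distribution. We know of no earlier minimaxity result for singular value shrinkage under a general unspecified pseudo-covariance.

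Section~\ref{prelim} collects the basic tools. Sections~\ref{secknown} and~\ref{secunknown} treat known and unknown $\Sigma$, respectively. The computations on eigenvalues are placed in the Appendix.

\section{Preliminaries: Notation and basic tools}\label{prelim}

\subsection{Notation}

All estimators are applied to $K^{-1/2}\bZ$, or to $K^{-1/2}\bZ\Sigma^{-1/2}$ if $\Sigma$ is known. Those that use $\bS$ are equivariant under nonsingular transformations of the columns. We may therefore take $K=I_m$ and $\Sigma=I_p$ in computing risks. Put
\[
 q=\min(m,p),\qquad a=|m-p|,\qquad \nu=n-p+q .
\]
Thus $\nu+q$ equals $n+p$ if $m>p$ and $n+2m-p$ if $p>m$.

We write $\langle X,Y\rangle=\re\Tr(X^*Y)$ and $\|X\|^2=\langle X,X\rangle$. A prime denotes the transpose, and $\preceq$ is the positive semidefinite order. The thin singular value decomposition of $z\in\CC^{m\times p}$ is
\[
 z=U\Lambda V^*=\sum_{k=1}^q\sigma_ku_kv_k^*,\qquad
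 L=\Lambda^2=\Diag(\ell_1,\dots,\ell_q).
\]
Let $\cO$ be the open dense set on which $\ell_1>\dots>\ell_q>0$. The map $z\mapsto z^\dagger=U\Lambda^{-1}V^*$ is a bijection of $\cO$. For a scalar function $\xi$ we put $\xi[x,y]=\{\xi(x)-\xi(y)\}/(x-y)$, and $\xi[x,x]$ is its derivative at $x$.

If $G$ is a matrix-valued function with real differential ${\rm d}G_z$ at a fixed point $z$, we define
\[
 \cD G(z)=\EE\langle\bE,{\rm d}G_z(\bE)\rangle .
\]
This operator takes the place of the divergence in the Stein identity.

\subsection{Noncircular errors and the partial transpose}

Let $\cQ(X)=\re\EE\Tr(X^*\bE X^*\bE)$. For fixed $U$ and $V$, put $\varepsilon_{kb}=u_k^*\bE v_b$, and define real symmetric $q\times q$ matrices by
\[
 A_{kb}=\re\EE[\varepsilon_{kb}\varepsilon_{bk}],\qquad
 B_{kb}=2\EE[\re\varepsilon_{kk}\re\varepsilon_{bb}]
       =\delta_{kb}+\re\EE[\varepsilon_{kk}\varepsilon_{bb}].
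\]

\begin{lem}\label{rho}
{\rm (i)} $\rho=\max\{\cQ(X):\|X\|=1\}$.
\par\noindent
{\rm (ii)} $|A_{kb}|\le\kappa$, $A\preceq\rho I$, and $(1-\kappa)I\preceq B\preceq(1+\kappa)I$.
\par\noindent
{\rm (iii)} $\rho\le q\kappa$, and equality can occur for each $\kappa\in[0,1)$. If the rows of $\bE$ are independent, then $\rho=\kappa$.
\end{lem}

\begin{proof}
We have $\cQ(X)=\re\sum\bar x_{ij}\,c_{il,kj}\,\bar x_{kl}$. Since $\bC^\tau$ is complex symmetric, its Takagi factorization gives (i).

For real $h$ and $X=U\Diag(h)V^*$ we have $h'Ah=\cQ(X)$ and $h'(B-I)h=\re\EE(\Tr X^*\bE)^2$. Together with
$|\EE[\Tr(X^*\bE)\Tr(Y^*\bE)]|\le\kappa\|X\|\|Y\|$, this proves (ii).

Every $X$ has the above form for some $U,V,h$, so $\cQ(X)\le\kappa(\sum|h_k|)^2\le q\kappa\|X\|^2$. For equality take
\begin{equation}\label{example}
 \bE=\sqrt\kappa\,\bE_1+\sqrt{1-\kappa}\,\bE_0,
\end{equation}
where $\bE_0$ is standard circular and independent of $\bE_1$. The leading $q\times q$ block of $\bE_1$ is drawn from the Gaussian unitary ensemble with unit variances, and its other entries are independent standard circular variables. Then $\|\bC\|_{\rm op}=\kappa$. The matrix $\Theta$ with leading block $I_q$ and zeros elsewhere has $\cQ(\Theta)=\kappa q^2$ and $\|\Theta\|^2=q$.

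Finally, independent rows give $\bC^\tau=\bC$.
\end{proof}

The bound $\rho\le q\kappa$ is a case of the known norm bound for the transpose map; see Tomiyama~\cite{Tomiyama}.

\subsection{A necessary condition for minimaxity}

For an estimator $\bZ-G(\bZ,\bS)$ we have
\begin{equation}\label{expand}
 \cR-mp=\EE\bigl[\|G\|^2-2\langle\bE,G\rangle\bigr].
\end{equation}
As in the theory of tail minimaxity (Berger~\cite{Berger}), necessary conditions come from large means. The next lemma uses nothing about $\bS$ except its independence of $\bZ$.

\begin{lem}\label{tail}
For a family of estimators $\bZ-G_t(\bZ,\bS)$, $t\ge1$, put
\[
 g_t(z)=t\,\EE G_t(tz,\bS),\qquad v_t(z)=t^2\,\EE\|G_t(tz,\bS)\|^2 .
\]
Suppose that $v_t(z)/\|z^\dagger\|^2$ is bounded. Suppose also that $g_t\to g$ and $v_t\to v$ pointwise on $\cO$, where $g$ is $C^1$ and $v$ is continuous. If $v>2\cD g$ at some point of $\cO$, then $\bZ-G_t$ is not minimax for any sufficiently large $t$.
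\end{lem}

\begin{proof}
Let $\pi$ be a smooth probability density supported in a closed ball in $\cO$ on which $v>2\cD g$. Let $\cR_t(\theta)$ be the risk of $\bZ-G_t$ at $\Xi=t\theta$. By (\ref{expand}), the substitution $z=\theta+\bE/t$, and $\EE\bE=0$,
\begin{multline*}
 t^2\int\{\cR_t(\theta)-mp\}\pi(\theta)\,{\rm d}\theta\\
 =\EE\int\Bigl[v_t(z)\pi(z-\bE/t)
   -2t\{\pi(z-\bE/t)-\pi(z)\}\langle\bE,g_t(z)\rangle\Bigr]{\rm d}z .
\end{multline*}
If $m>p$, then $\|z^\dagger\|^2$ is the sum of the inverse squared distances from each column of $z$ to the span of the others. If $p>m$, the same holds with rows. These spans have real codimension $2(a+1)\ge4$, so the integrals of $\|z^\dagger\|^2$ over balls of a fixed radius are uniformly bounded.

Since $\|g_t\|^2\le v_t$, the inner integral is therefore bounded in absolute value by a constant times $1+\|\bE\|^2$. For fixed $\bE$ it converges to
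\[
 \int\{v\pi+2\,{\rm d}\pi_z(\bE)\langle\bE,g\rangle\}\,{\rm d}z
 =\int\{v-2\langle\bE,{\rm d}g_z(\bE)\rangle\}\pi\,{\rm d}z .
\]
The expectation thus converges to $\int(v-2\cD g)\pi\,{\rm d}z>0$.
\end{proof}

\subsection{The Stein--Haff identity for matrix functions}

Let $\Omega\sim\CC W_q(L^{-1},\nu)$ have the spectral decomposition $\Omega=\sum_i\omega_io_io_i^*$. Let $\xi$ be $C^1$ on $(0,\infty)$, with $\xi(0+)=0$ and with derivative bounded by a multiple of $1+\omega$. Then
\begin{equation}\label{SH}
 \EE[L\,\xi(\Omega)]
 =\EE\sum_i\Bigl\{(\nu-q)\frac{\xi(\omega_i)}{\omega_i}
   +\sum_j\xi[\omega_i,\omega_j]\Bigr\}o_io_i^* .
\end{equation}
This is the complex Stein--Haff identity of Svensson and Lundberg (see \cite[Lemma~2]{Konno2013}), applied to $\xi(\Omega)$ times an arbitrary constant matrix. The derivative in that identity is evaluated by the Daleckii--Krein formula \cite[Section~V.3]{Bhatia},
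\begin{equation}\label{DK}
 {\rm d}\xi_\Omega(H)=\sum_{i,j}\xi[\omega_i,\omega_j]\,o_io_i^*Ho_jo_j^* .
\end{equation}
No boundary term occurs, because $\nu-q=n-p\ge1$ and so the Wishart density vanishes at singular matrices.

\section{Known covariance case}\label{secknown}

\subsection{Risk formula for invariant estimators}

We consider the unitarily equivariant estimators
\begin{equation}\label{class}
 \widehat\Xi=\bZ-G(\bZ),\qquad
 G(z)=\sum_{k=1}^q\frac{\gamma_k(L)}{\sigma_k}\,u_kv_k^*,
\end{equation}
with real functions $\gamma_k$. Put
\[
 D_{kb}=\frac{\gamma_k-\gamma_b}{\ell_k-\ell_b}\quad(k\ne b),\qquad
 J_{kb}=\frac{\sigma_b}{\sigma_k}\,\frac{\partial\gamma_k}{\partial\ell_b}.
\]

\begin{lem}\label{div}
If the $\gamma_k$ are $C^1$, then on $\cO$
\begin{equation}\label{formula}
\begin{split}
 \cD G={}&a\sum_k\frac{\gamma_k}{\ell_k}
 -\sum_{k,b}A_{kb}\frac{\gamma_{\max(k,b)}}{\sigma_k\sigma_b}\\
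 &+2\sum_{k<b}\Bigl(1+\frac{\sigma_b}{\sigma_k}A_{kb}\Bigr)D_{kb}
 +\sum_{k,b}B_{kb}J_{kb}.
\end{split}
\end{equation}
If moreover the functions $\gamma_k$ and $\ell_qJ_{kb}$ are bounded, then
$\EE\langle\bE,G(\bZ)\rangle=\EE[(\cD G)(\bZ)]$.
\end{lem}

The proof is in Section~\ref{A1}. For $\bC=0$ we have $A=0$ and $B=I$, and we recover Lemma~3 of \cite{Konno2013}. In general $A$ and $B$ depend on the singular vectors, and the derivatives $\partial\gamma_k/\partial\ell_b$ with $b\ne k$ enter the risk.

\begin{lem}\label{lower}
At each point where $\gamma_1\ge\dots\ge\gamma_q\ge0$,
\[
 \cD G\ge(a-\rho)\sum_k\frac{\gamma_k}{\ell_k}+\sum_{k,b}B_{kb}J_{kb}.
\]
For $G(z)=z^\dagger$ we have
\begin{equation}\label{dagger}
 \cD z^\dagger=a\|z^\dagger\|^2-\cQ(z^\dagger),\qquad
 \inf_{z\in\cO}\frac{\cD z^\dagger}{\|z^\dagger\|^2}=a-\rho .
\end{equation}
\end{lem}

\begin{proof}
The third sum in (\ref{formula}) is nonnegative, since $D_{kb}\ge0$ and $|A_{kb}|\le1$. To bound the second sum, put $\gamma_{q+1}=0$ and $h_r=(1/\sigma_1,\dots,1/\sigma_r,0,\dots,0)'$. By Lemma~\ref{rho}(ii),
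\[
 \sum_{k,b}A_{kb}\frac{\gamma_{\max(k,b)}}{\sigma_k\sigma_b}
 =\sum_{r=1}^q(\gamma_r-\gamma_{r+1})\,h_r'Ah_r
 \le\rho\sum_k\frac{\gamma_k}{\ell_k}.
\]
This proves the inequality. The first part of (\ref{dagger}) is (\ref{formula}) with $\gamma_k\equiv1$. The second follows from Lemma~\ref{rho}(i), because $z^\dagger$ ranges over a dense set.
\end{proof}

\subsection{Minimax estimators}

\begin{pro}\label{known}
Let $\gamma_1\ge\dots\ge\gamma_q\ge0$ be bounded nondecreasing functions on $(0,\infty)$, and take $\gamma_k(L)=\gamma_k(\ell_k)$ in $(\ref{class})$. Then
\begin{equation}\label{riskbound}
 \cR\le mp-\EE\sum_k\frac{\gamma_k(\ell_k)\{2(a-\rho)-\gamma_k(\ell_k)\}}{\ell_k}.
\end{equation}
If all $\gamma_k$ equal one function $\gamma$, and $c=\sup\gamma>0$, then the estimator is minimax if and only if $c\le2(a-\rho)$.
\end{pro}

\begin{proof}
Suppose first that the $\gamma_k$ are smooth and have bounded derivatives with respect to $\log\ell$. For $k<b$ we have $\gamma_k(\ell_k)\ge\gamma_k(\ell_b)\ge\gamma_b(\ell_b)$. The matrix $J$ is diagonal and nonnegative, and $B_{kk}\ge0$. Hence (\ref{riskbound}) follows from (\ref{expand}) and Lemmas~\ref{div} and~\ref{lower}.

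In general, mollify all $\gamma_k$ with the same kernel in the variable $\log\ell$. This preserves the hypotheses, and the mollified functions converge off a countable set. Since $\bZ$ has a density and $\EE\|\bZ^\dagger\|^2<\infty$, dominated convergence gives (\ref{riskbound}). Sufficiency follows.

For necessity apply Lemma~\ref{tail} with $G_t=G$. The limits are $g=cz^\dagger$ and $v=c^2\|z^\dagger\|^2$. So minimaxity requires $c\|z^\dagger\|^2\le2\cD z^\dagger$ on $\cO$, and (\ref{dagger}) gives $c\le2(a-\rho)$.
\end{proof}

\begin{cor}\label{EMknown}
The complex Efron--Morris estimator $\bZ-a\bZ^\dagger$ is minimax if and only if $a\ge2\rho$. In particular:
\par\noindent
{\rm (i)} it is minimax for all errors with independent rows if and only if $|m-p|\ge2$;
\par\noindent
{\rm (ii)} it is minimax for all $\bC$ if and only if $\max(m,p)\ge3\min(m,p)$.
\par\noindent
The same statements hold for its positive part. Some nonzero $\gamma$ as in Proposition~\ref{known} gives an estimator that is minimax for all $\bC$ if and only if $\max(m,p)>2\min(m,p)$.
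\end{cor}

\begin{proof}
The two estimators have $\gamma(\ell)=a$ and $\gamma(\ell)=\min(\ell,a)$. By Lemma~\ref{rho}(iii), $\rho$ ranges over $[0,1)$ for independent rows and over $[0,q)$ in general.
\end{proof}

\begin{remark}
The excess risk can be a fixed fraction of $mp$. Take the error (\ref{example}) with $\kappa$ fixed, let $p\to\infty$ with $m/p\to\alpha\in(1,1+2\kappa)$, and put $\Xi=M\sqrt p\,\Theta$. By (\ref{dagger}), the Efron--Morris estimator has
\[
 \cR-mp=a\,\EE\bigl[2\cQ(\bZ^\dagger)-a\|\bZ^\dagger\|^2\bigr].
\]
With probability tending to one, $\|\bE\|_{\rm op}$ is at most a fixed multiple of $\sqrt p$. For large $M$, on this event, $\|M\sqrt p\,\bZ^\dagger-\Theta\|_{\rm op}=O(1/M)$, and the bracket equals
\[
 pM^{-2}\{1+2\kappa-\alpha+O(1/M)+o(1)\}.
\]
Given $\bE_1$, each squared distance in the proof of Lemma~\ref{tail} is stochastically at least $1-\kappa$ times a gamma variable of shape $a+1$. Hence $\EE\|\bZ^\dagger\|^4\le p^2/\{(1-\kappa)^2a(a-1)\}=O(1)$, and the complementary event contributes $o(p)$ to the expectation. Thus $\liminf\cR/(mp)>1$ for a large fixed $M$.
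\end{remark}

The complex version of Stein's estimator has $\gamma_k=m+p-2k$; see \cite[Proposition~2]{Konno2013}. These constants may exceed $2(a-\rho)$, so a separate argument is needed.

\begin{pro}\label{stein}
Let the rows of $\bE$ be independent and identically distributed. Then the estimator $(\ref{class})$ with $\gamma_k=m+p-2k$ is minimax if and only if $a\ge2\kappa$.
\end{pro}

\begin{proof}
Let $C_0$ be the $p\times p$ pseudo-covariance of a row, so that $\|C_0\|_{\rm op}=\kappa$. Then $A_{kb}=\re\{(u_k^*\bar u_b)(v_b'C_0v_k)\}$, and the Cauchy--Schwarz inequality gives $\sum_b|A_{kb}|\le\kappa$.

Put $\phi_k=\gamma_k/\ell_k$. For $k<b$ and $x=\sigma_b/\sigma_k$, the coefficient of each of $A_{kb}$ and $A_{bk}$ in (\ref{formula}) is $xD_{kb}-\gamma_b/(\sigma_k\sigma_b)$. We have
\[
 (x-x^2)D_{kb}=\frac{x}{1+x}\,\frac{\gamma_k-\gamma_b}{\ell_k}\le\frac{\phi_k}2,
 \qquad
 \frac{\gamma_b}{\sigma_k\sigma_b}\le\frac{\phi_k+\phi_b}2 .
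\]
So this coefficient has modulus at most $x^2D_{kb}+(\phi_k+\phi_b)/2$. The coefficient of $A_{kk}$ is $-\phi_k$. Since $(1-x^2)D_{kb}=(\gamma_k-\gamma_b)/\ell_k$, we obtain
\[
 \cD G\ge(a-\kappa)\sum_k\phi_k+2\sum_{k<b}\frac{\gamma_k-\gamma_b}{\ell_k}.
\]
Inserting $\gamma_k=a+2(q-k)$ gives
\[
 2\cD G-\|G\|^2\ge\sum_k\frac{a(a-2\kappa)+4(1-\kappa)(q-k)}{\ell_k},
\]
and sufficiency follows from Lemma~\ref{div}.

Conversely, the Takagi factorization provides a unit row vector $y$ with $\bar yC_0=\kappa y$. Choose singular vectors such that the only nonzero row of $u_qv_q^*$ is $y$. Then $A_{qq}=\kappa$. If $\sigma_q\to0$ with the other singular values fixed, (\ref{formula}) shows that $\ell_q(2\cD G-\|G\|^2)\to a(a-2\kappa)$. Since $tG(tz)=G(z)$, Lemma~\ref{tail} excludes minimaxity when $a<2\kappa$.
\end{proof}

\begin{remark}
The equivalence in Proposition~\ref{known} extends to singular errors, for which $\kappa=1$, if $\gamma$ is continuous. The support of $\bE$ spans $\CC^{m\times p}$ over $\CC$, so no maximal minor of $\bZ$ vanishes identically, and $\bZ$ has full rank almost surely. The proof of necessity is unchanged. For sufficiency, apply Fatou's lemma to the errors $\sqrt{1-\epsilon}\,\bE+\sqrt\epsilon\,\bE_0$ with an independent circular $\bE_0$. Real errors have $\rho=1$, which gives the classical bound $2(|m-p|-1)$.
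\end{remark}

\section{Unknown covariance case and invariant loss}\label{secunknown}

\subsection{Risk formula for invariant estimators}

Let $F=\Diag(f_1,\dots,f_q)$ contain the nonzero eigenvalues of $\bZ\bS^{-1}\bZ^*$ in decreasing order, with unit eigenvectors $w_1,\dots,w_q$. For both $m>p$ and $p>m$, the estimators in Section~4 of \cite{Konno2013} can be written as
\begin{equation}\label{classS}
 \widehat\Xi=\bZ-G(\bZ,\bS),\qquad
 G=\sum_{k=1}^q\frac{\gamma_k(F)}{f_k}\,w_kw_k^*\,\bZ .
\end{equation}
Our method is to average over $\bS$ before differentiating in $\bZ$. Fix $z=U\Lambda V^*$ and put
\[
 W=(V^*\bS^{-1}V)^{-1},\qquad \Omega=\Lambda^{-1}W\Lambda^{-1}.
\]
By the standard distribution of a Wishart Schur complement \cite{Andersen}, $W\sim\CC W_q(I,\nu)$. Thus $\Omega\sim\CC W_q(L^{-1},\nu)$, and $z\bS^{-1}z^*=U\Omega^{-1}U^*$.

Suppose that $\gamma_k(F)=\gamma(f_k)$, and let $\chi(\omega)=\gamma(1/\omega)$ and $\psi(\omega)=\omega\chi(\omega)$. Then
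\begin{equation}\label{canon}
 G(z,\bS)=U\psi(\Omega)\Lambda V^* .
\end{equation}
The law of $\Omega$ is invariant under conjugation by diagonal unitary matrices, so $\EE\psi(\Omega)$ is diagonal. Hence $\widetilde G(z)=\EE G(z,\bS)$ has the form (\ref{class}), with coefficients
\[
 \tilde\gamma_k(L)=\ell_k\,\EE\psi(\Omega)_{kk}.
\]
Each $\tilde\gamma_k$ depends on all the eigenvalues, so Proposition~\ref{known} does not apply. The next lemma, proved in Section~\ref{A2}, controls the mixed derivatives. Put
\[
 \delta=\sqrt{\frac{\nu+q}{\nu-q}}-1\ \le\ \frac{q}{n-p}.
\]

\begin{lem}\label{average}
Let $\gamma\ge0$ be smooth and nondecreasing, with $\gamma(f)/f$ nonincreasing and $\gamma\le c$. Form $J$ from the $\tilde\gamma_k$, and put $T=\sum_k\tilde\gamma_k/\ell_k$. Then the $\tilde\gamma_k$ satisfy all the hypotheses of Lemma~\ref{div}, $\tilde\gamma_1\ge\dots\ge\tilde\gamma_q\ge0$, and
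\[
 \EE\|G(z,\bS)\|^2\le c(\nu+q)T,\qquad
 \sum_{k,b}B_{kb}J_{kb}\ge-\kappa\delta T .
\]
\end{lem}

\subsection{Minimax estimators}

\begin{pro}\label{unknown}
Take $\gamma_k(F)=\gamma(f_k)$ in $(\ref{classS})$, where $\gamma\ge0$ is nondecreasing and $0<c=\sup\gamma<\infty$.
\par\noindent
{\rm (i)} If the estimator is minimax, then $c\le2(a-\rho)/(\nu+q)$.
\par\noindent
{\rm (ii)} If $\gamma$ is constant, this condition is also sufficient.
\par\noindent
{\rm (iii)} If $\gamma(f)/f$ is nonincreasing and $c\le2(a-\rho-\kappa\delta)/(\nu+q)$, the estimator is minimax.
\end{pro}

\begin{proof}
Let $\gamma\equiv c$. Then (\ref{canon}) becomes $G=cU\Lambda^{-1}WV^*$. Since $\EE W=\nu I$ and $\EE W^2=\nu(\nu+q)I$,
\begin{equation}\label{moments}
 \widetilde G=c\nu z^\dagger,\qquad
 \EE\|G(z,\bS)\|^2=c^2\nu(\nu+q)\|z^\dagger\|^2 .
\end{equation}
Lemma~\ref{div} now gives
\[
 \cR-mp=c\nu\,\EE\bigl[\{c(\nu+q)-2a\}\|\bZ^\dagger\|^2+2\cQ(\bZ^\dagger)\bigr],
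\]
and (ii) follows from Lemma~\ref{rho}(i).

For general $\gamma$ we have $tG(tz,\bS)=U\gamma(t^2\Omega^{-1})\Lambda^{-1}WV^*$. By dominated convergence, Lemma~\ref{tail} applies with $G_t=G$, and its limits $g$ and $v$ are the two expressions in (\ref{moments}). Then (\ref{dagger}) gives (i).

For (iii), mollification in $\log f$ preserves the bound $c$ and both monotonicity conditions. By Fatou's lemma we may thus take $\gamma$ smooth. Then (\ref{expand}) and Lemmas~\ref{div}--\ref{average} yield
\[
 \cR-mp\le\{c(\nu+q)-2(a-\rho-\kappa\delta)\}\,\EE T\le0 .\qedhere
\]
\end{proof}

\begin{cor}
The Efron--Morris estimator of {\rm\cite[Corollary~1]{Konno2013}}, which has $\gamma\equiv a/(\nu+q)$, is minimax if and only if $a\ge2\rho$. Statements {\rm (i)} and {\rm (ii)} of Corollary~\ref{EMknown} therefore hold for it, for every $n>p$. Its positive part is minimax if $a\ge2(\rho+\kappa\delta)$, and is not minimax if $a<2\rho$.
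\end{cor}

\begin{proof}
Apply Proposition~\ref{unknown} with $c=a/(\nu+q)$ to $\gamma(f)=c$ and to $\gamma(f)=\min(f,c)$.
\end{proof}

The model (\ref{model}) keeps a complex Wishart matrix. Such a matrix is available even from noncircular residuals. If $y_1,\dots,y_{2n}$ are independent centered normal rows with a common distribution, the $n$ rows $(y_{2j-1}+\sqrt{-1}\,y_{2j})/\sqrt2$ are circular and have the same covariance. When the residuals are used without this device, we have the following exact result.

\begin{pro}\label{nonwishart}
Let $m>p$, and replace the Wishart matrix by $\bS=Y^*Y$, where $Y$ is $n\times p$. Suppose that the $m+n$ rows of $\bE$ and $Y$ are independent and identically distributed. For $c>0$, the estimator $\bZ\{I-c(\bZ^*\bZ)^{-1}\bS\}$ is minimax if and only if
\[
 c\le\frac{2(m-p-\kappa)}{n+p+\kappa^2}.
\]
\end{pro}

\begin{proof}
Let $C_0$ and $y$ be as in the proof of Proposition~\ref{stein}. The formula for normal fourth moments gives $\EE\bS=nI$ and $\EE\bS^2=n\{(n+p)I+\bar C_0C_0\}$. With $X=z^\dagger$ we have $G=cX\bS$, so (\ref{dagger}) yields
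\[
 \EE\|G(z,\bS)\|^2-2\cD\widetilde G
 =cn\bigl[\{c(n+p)-2a\}\|X\|^2+c\|X\bar C_0\|^2+2\re\Tr(\bar XC_0X^*)\bigr].
\]
By Lemmas~\ref{tail} and~\ref{div}, the estimator is minimax if and only if the bracket is nonpositive on $\cO$, or equivalently for all $X$. The bracket is at most $\{c(n+p+\kappa^2)-2(a-\kappa)\}\|X\|^2$, with equality when the only nonzero row of $X$ is $y$.
\end{proof}

As $\kappa$ runs from $0$ to $1$, this bound moves from the complex bound $2(m-p)/(n+p)$ to the real bound $2(m-p-1)/(n+p+1)$.

\begin{remark}
We do not know whether the term $\kappa\delta$ in Proposition~\ref{unknown}(iii) can be removed. Nor have we extended Proposition~\ref{stein} to unknown $\Sigma$, or Proposition~\ref{nonwishart} to $p>m$.
\end{remark}

\subsection{A characterization of circularity}

For $\bC=0$, Propositions~1 and~4 of \cite{Konno2013} give the minimaxity of (\ref{class}) and (\ref{classS}) under three conditions. The coefficients satisfy $\gamma_1\ge\dots\ge\gamma_q\ge0$; each $\gamma_k$ is nondecreasing in its $k$th argument; and $\gamma_1$ is at most $2a$ in (\ref{class}), or $2a/(\nu+q)$ in (\ref{classS}). For every $s>0$ and all small $\epsilon>0$, these conditions are met by
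\begin{equation}\label{bad}
 \gamma_k(L)=\frac{\epsilon\,\ell_k}{\ell_k+s}\prod_{b=1}^q\frac{\ell_b}{\ell_b+s}
 \qquad\mbox{and}\qquad
 \gamma_k(F)=\epsilon\exp\Bigl(-\sum_{b=1}^q\frac{s}{f_b}\Bigr),
\end{equation}
respectively. These functions are smooth, bounded by $\epsilon$, and increasing in every argument.

\begin{pro}\label{char}
Let $q\ge2$, $\bC\ne0$ and $\epsilon>0$. For all sufficiently large $s$, neither of the two estimators defined by $(\ref{bad})$ is minimax. Hence the three conditions above, with the stated upper bound or any smaller positive one, imply minimaxity if and only if $\bC=0$.
\end{pro}

\begin{proof}
We first find singular vectors for which $B_{q-1,q}<0$. A complex bilinear form $\beta$ on $\CC^r$, $r\ge2$, that vanishes on all orthogonal pairs must be zero. Indeed, if $x,y$ are orthonormal and $|\zeta|=1$, then $x+\zeta y$ and $x-\zeta y$ are orthogonal. So $\beta(x,x)=\zeta^2\beta(y,y)$ for all such $\zeta$, and both values vanish.

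Suppose that $\EE[(u^*\bE v)(\tilde u^*\bE\tilde v)]$ vanished whenever $u\perp\tilde u$ and $v\perp\tilde v$. Applying the above fact on each side would give $\bC=0$. So this expectation is nonzero for some orthonormal pairs, and a change in the phase of $u$ makes it negative. We take these pairs as the last two columns of $U$ and $V$.

Now put $s=t^2$ in Lemma~\ref{tail}. For both estimators, $g_t$ and $v_t$ do not depend on $t$, and $v_t/\|z^\dagger\|^2$ is bounded. It is therefore enough to show that $\cD g<0$ somewhere.

For the second estimator with $s=1$ we have $G=\epsilon e^{-\Tr\Omega}U\Omega\Lambda V^*$, and the Wishart density gives
\[
 \EE[e^{-\Tr\Omega}\Omega]=\nu\det(I+L^{-1})^{-\nu}(I+L)^{-1}.
\]
Thus in both cases $g$ has the form (\ref{class}), with coefficients
\[
 \frac{H\ell_k}{1+\ell_k},\qquad
 H=\epsilon r\prod_b\Bigl(\frac{\ell_b}{1+\ell_b}\Bigr)^r,
\]
where $r=1$ in the first case and $r=\nu$ in the second. After division by $H$, the first three sums in (\ref{formula}) are bounded on $\cO$, while
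\[
 \frac{J_{kb}}H=\frac{(r+\delta_{kb})\,\sigma_k}{\sigma_b(1+\ell_k)(1+\ell_b)} .
\]
Fix $\sigma_{q-1}=1$, and fix $\sigma_1>\dots>\sigma_{q-2}>1$ so large that
\[
 \eta=\sum_{k<q}\frac{B_{kq}\sigma_k}{1+\ell_k}<0 .
\]
As $\sigma_q\to0$ we obtain $\cD g/H=r\eta/\sigma_q+O(1)\to-\infty$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Eigenvalue calculus for the known covariance case}\label{A1}

\begin{proof}[Proof of Lemma~\ref{div}]
Passing to conjugate transposes leaves $A$ and $B$ unchanged, so we may assume that $m>p$. After a unitary change of bases we have $z=(\Lambda,0)'$ and $\varepsilon_{kb}=e_{kb}$.

Write $G(z)=z\Phi$, where $\Phi$ has the eigenvectors of $z^*z$ and the eigenvalues $\phi_k=\gamma_k/\ell_k$. In the direction $\bE$, the $(k,b)$ entry of $z^*z$ has differential $\sigma_ke_{kb}+\sigma_b\bar e_{bk}$. First-order perturbation of simple eigenvalues and their eigenvectors gives
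\[
 {\rm d}\Phi_{kk}=2\sum_b\frac{\partial\phi_k}{\partial\ell_b}\,\sigma_b\re e_{bb},
 \qquad
 {\rm d}\Phi_{kb}=\frac{\phi_k-\phi_b}{\ell_k-\ell_b}
 (\sigma_ke_{kb}+\sigma_b\bar e_{bk})\quad(k\ne b).
\]
From ${\rm d}G=\bE\Phi+z\,{\rm d}\Phi$ we obtain
\begin{align*}
 {\rm d}G_{ib}&=\phi_be_{ib} &&(i>p),\\
 {\rm d}G_{kk}&=-\phi_k\bar e_{kk}+2\sum_bJ_{kb}\re e_{bb},\\
 {\rm d}G_{kb}&=D_{kb}e_{kb}+M_{kb}\bar e_{bk} &&(k\ne b,\ k\le p),
\end{align*}
where, for $k<b$,
\[
 M_{kb}=M_{bk}=\sigma_k\sigma_b\frac{\phi_k-\phi_b}{\ell_k-\ell_b}
 =\frac{\sigma_b}{\sigma_k}D_{kb}-\frac{\gamma_b}{\sigma_k\sigma_b}.
\]
Multiply each entry by the conjugate of the corresponding entry of $\bE$, take real parts and expectations, and add. The result is (\ref{formula}).

Under the boundedness assumptions, $\|G\|^2$ and the norm of ${\rm d}G$ are at most a constant times $\ell_q^{-1}+\sum_{k<b}(\ell_k-\ell_b)^{-1}$. The density of $\bZ$ is bounded by a multiple of $e^{-\lambda\|z\|^2}$ for some $\lambda>0$. Under the latter weight the eigenvalues have density proportional to
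\[
 \prod_k\ell_k^ae^{-\lambda\ell_k}\prod_{k<b}(\ell_k-\ell_b)^2 .
\]
Hence both quantities are integrable.

The complement of $\cO$ is a real algebraic set of codimension at least three, so almost every line in a given direction avoids it. In real coordinates in which $\bE$ is standard normal, $G$ is therefore $C^1$ along almost every coordinate line, with integrable derivative. The identity of Stein~\cite{Stein1981} then gives $\EE\langle\bE,G(\bZ)\rangle=\EE[(\cD G)(\bZ)]$.
\end{proof}

\subsection{Eigenvalue calculus for the unknown covariance case}\label{A2}

\begin{proof}[Proof of Lemma~\ref{average}]
Here $z$ is fixed and expectations are taken over $W$. By hypothesis $\chi$ is nonincreasing and $\psi$ is nondecreasing. Put $\beta_{ij}=-\omega_i\omega_j\chi[\omega_i,\omega_j]$. Since $\omega_i\psi[\omega_i,\omega_j]=\psi(\omega_i)-\beta_{ij}$,
\begin{equation}\label{beta}
 0\le\beta_{ij}\le\min\{\psi(\omega_i),\psi(\omega_j)\}\le c\sqrt{\omega_i\omega_j}.
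\end{equation}
Note also that $T=\EE\Tr\psi(\Omega)$.

\medskip\noindent
{\it Ordering.} Let $Y=W^{1/2}$ have columns $y_k$, put $t_k=1/\ell_k$, and let
\[
 \Gamma=YL^{-1}Y^*=\sum_kt_ky_ky_k^* .
\]
The matrix $Y\Lambda^{-1}$ has a singular value decomposition $\sum_i\sqrt{\omega_i}\,\zeta_io_i^*$. Hence $\Gamma=\sum_i\omega_i\zeta_i\zeta_i^*$ and $y_k^*\zeta_i=\sigma_k\sqrt{\omega_i}\,o_{ki}$, where $o_{ki}$ is the $k$th entry of $o_i$. It follows that
\[
 \tilde\gamma_k=\EE[y_k^*\chi(\Gamma)y_k]
 =\frac{\partial}{\partial t_k}\EE\Tr\chi_1(\Gamma),\qquad
 \chi_1(\omega)=\int_0^\omega\chi(u)\,{\rm d}u .
\]
In particular $0\le\tilde\gamma_k\le c\nu$.

The function $\EE\Tr\chi_1(\Gamma)$ is concave in $(t_1,\dots,t_q)$ because $\chi_1$ is concave. It is symmetric because the law of $W$ is invariant under permutations of the indices. The partial derivatives of a symmetric concave function are ordered oppositely to its arguments. As $t_1<\dots<t_q$, we get $\tilde\gamma_1\ge\dots\ge\tilde\gamma_q$.

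\medskip\noindent
{\it Derivatives.} Applying (\ref{DK}) with $\partial\Gamma/\partial\ell_b=-y_by_b^*/\ell_b^2$ gives
\begin{equation}\label{J}
 J_{kb}=\frac{\sigma_k}{\sigma_b}\,\EE\sum_{i,j}\beta_{ij}\,
 (o_{ki}\bar o_{kj})\,\overline{(o_{bi}\bar o_{bj})}.
\end{equation}
The sum $\sum_i\sqrt{\omega_i}\,|o_{ki}o_{bi}|$ is at most $\Omega_{kk}^{1/2}$, and also at most $\Omega_{bb}^{1/2}$. By (\ref{beta}), the integrand of (\ref{J}), including the factor $\sigma_k/\sigma_b$, has modulus at most $c(W_{kk}W_{bb})^{1/2}/\ell_b$. This justifies differentiation under the expectation. It also shows that $\tilde\gamma_k$ is $C^1$ and that $\ell_q|J_{kb}|\le c\nu$.

\medskip\noindent
{\it Two moment bounds.} For $\xi(\omega)=\omega\psi(\omega)$ we have $\xi[\omega_i,\omega_j]=\psi(\omega_i)+\psi(\omega_j)-\beta_{ij}$. Taking the trace in (\ref{SH}) gives
\begin{equation}\label{m1}
 \EE\Tr\{L\Omega\psi(\Omega)\}\le(\nu+q)T .
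\end{equation}
Since $\|G\|^2=\Tr\{L\psi(\Omega)^2\}$ and $\psi(\Omega)^2\preceq c\,\Omega\psi(\Omega)$, the first inequality of the lemma follows.

Next take $\xi=\psi$ in (\ref{SH}), multiply by $L^{-1}$, and take the trace. The terms containing $\psi[\omega_i,\omega_j]$ are nonnegative, so
\begin{equation}\label{m2}
 (\nu-q)\,\EE\Tr\{L^{-1}\chi(\Omega)\}\le T .
\end{equation}

\medskip\noindent
{\it The mixed derivatives.} Put $\mu=(\nu^2-q^2)^{1/2}$ and $\lambda_{ki}=(\ell_k\omega_i/\mu)^{1/2}$. For a fixed pair $(i,j)$ define $x,\tilde x\in\CC^q$ by
\[
 x_k=\lambda_{ki}\,o_{ki}\bar o_{kj},\qquad
 \tilde x_k=\lambda_{ki}^{-1}\,o_{ki}\bar o_{kj}.
\]
By (\ref{J}),
\[
 \sum_{k,b}B_{kb}J_{kb}=\EE\sum_{i,j}\beta_{ij}\re(\tilde x^*Bx).
\]
The matrix $B_0=B-(1-\kappa)I$ satisfies $0\preceq B_0\preceq2\kappa I$ by Lemma~\ref{rho}(ii), and $\tilde x^*x\ge0$. Therefore
\[
 \re(\tilde x^*Bx)\ge\re(\tilde x^*B_0x)
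 \ge-\tfrac14(x-\tilde x)^*B_0(x-\tilde x)
 \ge-\tfrac\kappa2\|x-\tilde x\|^2 .
\]
Now use $0\le\beta_{ij}\le\psi(\omega_i)$ and $\sum_j|o_{kj}|^2=1$, and then (\ref{m1}) and (\ref{m2}):
\begin{align*}
 \sum_{k,b}B_{kb}J_{kb}
 &\ge-\frac\kappa2\,\EE\sum_{i,k}\psi(\omega_i)(\lambda_{ki}-\lambda_{ki}^{-1})^2|o_{ki}|^2\\
 &=-\frac\kappa2\,\EE\Bigl[\frac1\mu\Tr\{L\Omega\psi(\Omega)\}
   +\mu\Tr\{L^{-1}\chi(\Omega)\}-2\Tr\psi(\Omega)\Bigr]\\
 &\ge-\frac\kappa2\Bigl(\frac{\nu+q}\mu+\frac\mu{\nu-q}-2\Bigr)T
 =-\kappa\delta T .\qedhere
\end{align*}
\end{proof}

\end{document}
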